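# A SHARP BOUND ON THE NONLINEARITY OF TWO-SIDED OPTIMAL VALUE DERIVATIVES IN REGULAR CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiacco gave a minimax identity that is necessary for the optimal value of a convex parametric program to have a gradient. We determine how far it is from being sufficient. Consider a $C^1$ program that is convex in the decision variable for all parameter values near a base point, has uniformly compact feasible regions, and satisfies the Mangasarian-Fromovitz constraint qualification at every solution. Let $s$ be the smaller of the dimensions of its solution set and its multiplier set. If the identity holds, the directional derivative of the optimal value is a linear function plus a function of at most $s(s+3)/2$ linear forms, whatever the number of parameters. Linear programs attain this bound. For $s\ge1$ it is attained only when the game between solutions and multipliers is symmetric after an affine identification. If only the unperturbed program is convex, there is no bound independent of the number of parameters, even with three variables and three constraints.

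## 1. Introduction

Formulas for the directional derivative $D_zf^*(0)$ of an optimal value function go back to Mills [13] for matrix games and linear programs, Danskin [5] for a fixed feasible region, and Gol'stein [11] for convex programs. Gauvin and Tolle [10] bounded the difference quotients of nonconvex programs under right-hand side perturbations. Fiacco [6] and Gauvin and Dubeau [9] allowed the parameter $\varepsilon\in E^k$ to enter every problem function. Their upper bound is

$$\Phi(z)=\inf_{x\in S(0)}\ \max_{y\in K(x,0)}\nabla_\varepsilon L(x,y,0)\,z, \tag{1.1}$$

where $S(0)$ is the solution set, $K(x,0)$ the multiplier set and $L$ the Lagrangian. For convex programs this bound is the directional derivative. Later work has weakened the hypotheses of such formulas and refined them with second-order information; see [2,4,14]. Bolte, Pauwels and Traoré [3] show that for definable data $\nabla_\varepsilon L$ gives the gradient of $f^*$ almost everywhere.

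These results leave open what happens to the gradient at a given parameter value where neither the solution nor the multiplier is unique. Extending an observation of Gauvin and Tolle, Fiacco [6, (4.8)] noted that when $D_zf^*(0)=\Phi(z)$, a gradient can exist only if

$$\inf_{x\in S(0)}\max_{y\in K(x,0)}\nabla_\varepsilon L\,z=\sup_{x\in S(0)}\min_{y\in K(x,0)}\nabla_\varepsilon L\,z\qquad\text{for all }z. \tag{1.2}$$

The identity says that $\Phi$ is odd, so that every directional derivative is two-sided. It forces $\Phi$ to be linear if there is one parameter, as in the envelope theorems of Milgrom and Segal [12]. It also does so if $\Phi$ is convex or concave, as happens for a convex program with a unique solution or a unique multiplier. We know of no earlier result on what (1.2) implies in general.

We answer this question for convex programs under the hypotheses of [6, Theorem 4.12]. Call the least $d$ for which $\Phi$ is a linear function plus a function of $d$ linear forms the *defect* of $\Phi$. The gradient exists exactly when the defect is zero. Let $s$ be the smaller of the dimensions of the solution set and the multiplier set. Without (1.2), the defect can equal $k$ even when $s=0$. With (1.2), the possible defects are exactly

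$$0\quad\text{and the integers from }2\text{ to }\ \frac{s(s+3)}2$$

(Theorems 4.1 and 5.1). Theorem 4.4 identifies all cases in which the largest value occurs. Theorem 4.5 shows that the bound survives approximately when (1.2) holds approximately and $|\nabla_\varepsilon L|\le1$, uniformly in the size of the program.

Without convexity, (1.2) still bounds the defect by 2 if every multiplier set has dimension at most one (Theorem 4.6). With two-dimensional multiplier sets the defect can be $k$, for every $k\ge3$ (Theorem 5.2).

The sensitivity results quoted in Section 2 are classical, and Lemmas 3.1 and 3.3 are standard arguments included for completeness. The main step is the dimension count of Theorem 3.4. It follows a pattern used by Zak [15] for secant varieties, as explained in Section 6.

## 2. Notation and Definitions

We study the program

$$\min_x f(x,\varepsilon)\quad\text{s.t.}\quad g_i(x,\varepsilon)\ge0\ \ (i=1,\dots,m),\qquad h_j(x,\varepsilon)=0\ \ (j=1,\dots,p), \tag*{$P(\varepsilon)$}$$

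whose functions are $C^1$ on $E^n\times E^k$. Its feasible region, solution set and optimal value are $R(\varepsilon)$, $S(\varepsilon)$ and $f^*(\varepsilon)$. With $y=(\mu,\omega)$, put $L=f-\sum\mu_ig_i+\sum\omega_jh_j$ and

$$K(x,0)=\{y:\ \nabla_xL(x,y,0)=0,\ \ \mu_i\ge0,\ \ \mu_ig_i(x,0)=0\ \text{ for all }i\}.$$

Gradients are row vectors. The Mangasarian-Fromovitz constraint qualification (MFCQ) requires that the $\nabla_xh_j$ be linearly independent, and that some vector $\tilde v$ satisfy $\nabla_xh_j\tilde v=0$ for all $j$ and $\nabla_xg_i\tilde v>0$ for all binding $i$.

**Definition 2.1.** The program is *regular* if $R(0)\ne\emptyset$, the sets $R(\varepsilon)$ lie in one compact set for $\varepsilon$ near $0$, and MFCQ holds at every point of $S(0)$. It is *convex* if, for every $\varepsilon$ near $0$, the functions $f$ and $-g_i$ are convex in $x$ and the $h_j$ are affine in $x$. It is *balanced* if (1.2) holds.

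We use three known facts about regular programs.

1. For $x\in S(0)$, the set $K(x,0)$ is a nonempty bounded polyhedron [8].
2. The function $f^*$ is Lipschitz near $0$ [9].
3. If the program is also convex, then $D_zf^*(0)$ exists and equals $\Phi(z)$ for all $z$ [6, Theorem 4.12].

By the last two, a regular convex program satisfies

$$f^*(\varepsilon)=f^*(0)+\Phi(\varepsilon)+o(|\varepsilon|). \tag{2.1}$$

**Definition 2.2.** For a positively homogeneous $\Phi:E^k\to E^1$, let

$$\Lambda(\Phi)=\{v:\ \Phi(z+\lambda v)=\Phi(z)+\lambda\Phi(v)\ \text{ for all }z\in E^k,\ \lambda\in E^1\}.$$

This is a subspace on which $\Phi$ is linear. The *defect* of $\Phi$ is $\operatorname{def}\Phi=k-\dim\Lambda(\Phi)$.

Equivalently, the defect is the least $d$ for which $\Phi(z)=cz+\varphi(Az)$ with $A$ a $d\times k$ matrix. An odd $\Phi$ cannot have defect 1, because an odd positively homogeneous function of one variable is linear. We write

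$$d_s=\frac{s(s+3)}2=\frac{(s+1)(s+2)}2-1 .$$

**Definition 2.3.** A *game* consists of nonempty compact convex sets $X,Y$ of finite dimension and a map $B:X\times Y\to E^k$ that is *biaffine*, that is, affine in each argument. Its *value* is $\Phi(z)=\min_X\max_YB(x,y)z$. It is *balanced* if $\Phi$ is odd.

The minimax theorem gives

$$-\Phi(-z)=\min_{y\in Y}\max_{x\in X}B(x,y)z. \tag{2.2}$$

Thus a game is balanced exactly when interchanging the roles of $X$ and $Y$ leaves its value unchanged.

Section 3 reduces the problem to a dimension count for a bilinear map. The bounds are proved in Section 4, and the examples showing that they cannot be improved are in Section 5. Section 6 compares them with earlier results.

## 3. Reduction to a Bilinear Map

We first pass from a program to a game.

**Lemma 3.1.** Let the program be regular.

(i) For $x\in S(0)$, $\dim K(x,0)\le\max(0,m-1)$.

(ii) If the program is convex, then $K=K(x,0)$ is the same for all $x\in S(0)$, and $B=\nabla_\varepsilon L(\cdot,\cdot,0)$ is biaffine on $S(0)\times K$. Moreover, $\dim K\ge1$ implies $\dim S(0)\le n-p-1$.

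*Proof.* (i) Since the $\nabla_xh_j$ are independent, $\omega$ is an affine function of $\mu$ on $K(x,0)$. Multiplying $\nabla_xL=0$ by $\tilde v$ gives

$$\sum_{i\text{ binding}}\mu_i\,\nabla_xg_i\tilde v=\nabla_xf\,\tilde v. \tag{3.1}$$

Either no constraint is binding and $\mu=0$, or this is a nontrivial equation for $\mu$.

(ii) Let $\bar x,x\in S(0)$ and $y\in K(\bar x,0)$. The convex function $L(\cdot,y,0)$ has its minimum $f^*(0)$ at $\bar x$, so

$$f^*(0)\le L(x,y,0)=f^*(0)-\sum\mu_ig_i(x,0)\le f^*(0).$$

Hence $y\in K(x,0)$, and $L(\cdot,y,0)=f^*(0)$ on $S(0)$. On $S(0)$, the function $B(\cdot,y)z$ is therefore the limit as $\beta\to0^+$ of the convex functions $[L(\cdot,y,\beta z)-f^*(0)]/\beta$. The same holds for $-z$, so $B(\cdot,y)z$ is affine there. Clearly $B$ is affine in $y$.

Finally, $S(0)$ lies in the affine space $h(\cdot,0)=0$, of dimension $n-p$. If it has an interior point relative to that space, then $\nabla_xf\,\tilde v=0$ at that point. Equation (3.1) then forces $\mu=0$, so $\dim K=0$. ∎

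The next lemma gives (1.2) a geometric meaning.

**Lemma 3.2.** Let $\{Q_a\}$ be a family of nonempty compact convex subsets of $E^k$, and suppose that $\Phi(z)=\inf_a\max_{q\in Q_a}qz$ is odd.

(i) Any two of the sets meet.

(ii) If an affine subspace $F$ meets $Q_a\cap Q_b$ for all $a,b$, then $\operatorname{def}\Phi\le\dim F$.

*Proof.* (i) If $Q_a$ and $Q_b$ were disjoint, some $z$ would satisfy $\max_{Q_a}qz<\min_{Q_b}qz$. This would give $\Phi(z)+\Phi(-z)<0$.

(ii) Put $\Psi(z)=\inf_a\max_{q\in Q_a\cap F}qz$. Then $\Psi\le\Phi$. Since the sets $Q_a\cap F$ meet pairwise, $\Psi(z)+\Psi(-z)\ge0$. Therefore

$$\Psi(z)\ge-\Psi(-z)\ge-\Phi(-z)=\Phi(z),$$

and $\Psi=\Phi$. Every $v$ for which $qv$ is constant on $F$ belongs to $\Lambda(\Psi)$. ∎

We must therefore find a small affine subspace that meets all pairwise intersections. This is a question in linear algebra.

Let $t:U\times W\to Z$ be a bilinear map of finite-dimensional real vector spaces. Write $T_y=t(\cdot,y)$. For $A\subset U$, let $t(A,W)$ be the span of the vectors $t(x,w)$ with $x\in A$ and $w\in W$. Put

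$$N(y,y')=\{x\in U:\ T_yx\in T_{y'}U\}.$$

This subspace is unchanged when $y$ or $y'$ is multiplied by a nonzero number.

A property of a tuple of vectors in $W$ is called *generic* if it holds outside the zero set of a nonzero polynomial. The span of finitely many vectors depending polynomially on the tuple has its largest dimension generically.

The space $N(y,y')$ is the projection on the first factor of the kernel of

$$J(y,y'):(x,x')\mapsto T_yx-T_{y'}x'.$$

By Cramer's rule, there are finitely many polynomial maps $u_l:W\times W\to U$ whose values span $N(y,y')$ for generic $(y,y')$. Let $U_0$ be the span of all values of the $u_l$. A polynomial that vanishes on an open set vanishes identically. Hence $U_0$ is also the span of the spaces $N(y,y')$ over the generic pairs in any nonempty open subset of $W\times W$.

**Lemma 3.3.** For generic $(y,y')$, we have $t(N(y,y'),W)\subset T_yU+T_{y'}U$.

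*Proof.* Let $J(y,y')$ have the largest possible rank, let $(x,x')$ be in its kernel, and let $w\in W$. The rank of $J(y+\lambda w,y')$ is constant for small $\lambda$. There is thus a differentiable curve $(x(\lambda),x'(\lambda))$ through $(x,x')$ with $T_{y+\lambda w}\,x(\lambda)=T_{y'}x'(\lambda)$. Differentiation at $0$ gives $T_wx=T_{y'}\dot x'-T_y\dot x$. ∎

**Theorem 3.4.** Let $r=\dim U_0$. Then

$$\dim t(U_0,W)\le \frac{r(r+1)}2 .$$

If equality holds, $U_0=U$ and $r\ge2$, then for generic $(y_1,y_2,y_3)$,

$$\dim T_{y_1}U=r,\qquad\dim(T_{y_1}U+T_{y_2}U)=2r-1,\qquad\dim(T_{y_1}U+T_{y_2}U+T_{y_3}U)=3r-3. \tag{3.2}$$

*Proof.* For generic pairs the kernel of $J$ lies in $U_0\times U_0$. Restricting $t$ to $U_0\times W$ therefore does not change the generic spaces $N(y,y')$. We may thus assume that $U=U_0$, and also that $r\ge1$. Then $N(y,y')\ne\{0\}$ generically.

For $j\ge2$ put

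$$M(y_1,\dots,y_j)=\sum_{i\ne i'}N(y_i,y_{i'}),$$

and let $\nu_j$ be its generic dimension. We claim that $\nu_j$ increases strictly until it reaches $r$.

Suppose $\nu_{j+1}=\nu_j$. For generic $(y_1,\dots,y_{2j})$, inclusion and equality of dimensions give

$$M(y_1,\dots,y_j)=M(y_1,\dots,y_{j+1})=M(y_2,\dots,y_{j+1})=\dots=M(y_{j+1},\dots,y_{2j}).$$

Fix generic $y_1,\dots,y_j$ and vary the other vectors. The space on the left then contains $N(y,y')$ for generic $(y,y')$, so it is $U$. This proves the claim, and consequently

$$\nu_j\ge\min(\nu_2+j-2,\ r). \tag{3.3}$$

Now take generic $y_1,\dots,y_{r+1}$, set $Z_0=\{0\}$, and define

$$M_j=M(y_1,\dots,y_j),\qquad Z_j=T_{y_1}U+\dots+T_{y_j}U,\qquad N_j=\{x:\ T_{y_j}x\in Z_{j-1}\}.$$

Then $\dim Z_j-\dim Z_{j-1}=r-\dim N_j$. Lemma 3.3 gives

$$t(M_j,W)\subset Z_j. \tag{3.4}$$

We show that $\dim N_j\ge j-1$ for $1\le j\le r+1$. This is trivial for $j=1$, and for $j=2$ it follows from $N_2=N(y_2,y_1)\neq\{0\}$. For $j\ge3$, (3.4) gives $M_{j-1}\subset N_j$, and there are two cases.

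- If $\nu_2\ge2$, then $\dim M_{j-1}\ge j-1$ by (3.3).
- If $\nu_2=1$, then $N(y,y')=N(y',y)$ generically. Hence $M_j=M_{j-1}+\sum_{i<j}N(y_j,y_i)\subset N_j$, and $\dim M_j\ge j-1$ by (3.3).

By (3.3), $M_{r+1}=U$, so (3.4) gives $t(U,W)=Z_{r+1}$. Therefore

$$\dim t(U,W)=\sum_{j=1}^{r+1}(r-\dim N_j)\le\sum_{j=1}^{r+1}(r-j+1)=\frac{r(r+1)}2 .$$

Equality requires equality in every term, and the first three terms give (3.2). ∎

To apply this to a game, place $X$ in a hyperplane $\{\alpha_X=1\}$ of a vector space $U$ that it spans, where $\alpha_X$ is a linear form. Then $\dim U=\dim X+1$. Place $Y$ likewise in $\{\alpha_Y=1\}\subset W$. The map

$$t(x,y)=(B(x,y),1)\qquad(x\in X,\ y\in Y) \tag{3.5}$$

extends to a bilinear map $U\times W\to E^{k+1}$ whose last coordinate is $\alpha_X(x)\alpha_Y(y)$.

**Corollary 3.5.** Consider a game with $\dim X=s$ in which the sets $Q_y=B(X,y)$, $y\in Y$, meet pairwise. The affine subspace $F=\{q:(q,1)\in t(U_0,W)\}$ meets every $Q_y\cap Q_{y'}$, and

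$$\dim F=\dim t(U_0,W)-1\le d_s .$$

*Proof.* The positive multiples of relative interior points of $Y$ form an open subset of $W$. Hence $N(y,y')\subset U_0$ for a dense set of pairs in $Y\times Y$. For such a pair choose $x,x'\in X$ with $t(x,y)=t(x',y')$. Then $x\in U_0$, so $B(x,y)\in Q_y\cap Q_{y'}\cap F$.

Since $X$ is compact and $F$ is closed, the conclusion passes to all pairs. In particular $F$ is nonempty, which gives the formula for its dimension. The inequality is Theorem 3.4 with $r\le s+1$. ∎

## 4. Bounds on the Defect of the Optimal Value Function

**Theorem 4.1.** Let the program be regular, convex and balanced, and let $s=\min(\dim S(0),\dim K)$. Then $\operatorname{def}\Phi\le s(s+3)/2$. Consequently

$$f^*(\varepsilon)=f^*(0)+c\,\varepsilon+\varphi(A\varepsilon)+o(|\varepsilon|),$$

where $\varphi$ is odd and positively homogeneous and $A$ has at most $s(s+3)/2$ rows.

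*Proof.* By Lemma 3.1, $\Phi$ is the value of a balanced game. After interchanging the two sets if necessary, we have $\dim X=s$. By (2.2), $\Phi(z)=\min_y\max_{q\in Q_y}qz$ with $Q_y=B(X,y)$. Apply Lemma 3.2(i), Corollary 3.5 and Lemma 3.2(ii), in that order. The expansion follows from (2.1). ∎

**Corollary 4.2.** Under the same hypotheses, let $r=\min(m,n-p)$. If $r\le1$, then $f^*$ is differentiable at $0$. Otherwise $\operatorname{def}\Phi\le r(r+1)/2-1$.

*Proof.* By Lemma 3.1, either $s=0$ or $s\le r-1$. ∎

We next determine when the bound is attained. A biaffine map $b$ on $X\times X$ is *symmetric* if $b(x,y)=b(y,x)$. When $\dim X=s$, the real symmetric biaffine functions form a space of dimension $d_s+1$, and each is determined by its values on the diagonal.

**Lemma 4.3.** Let $X\subset E^s$ be compact and convex with nonempty interior, and let $b:X\times X\to E^k$ be symmetric and biaffine. Suppose that the span $V$ of the components of $b$ and the constants contains the functions $x\cdot y$ and $x_i+y_i$ $(i=1,\dots,s)$. Then the game $b$ is balanced, and its value has defect $\dim V-1$.

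*Proof.* The game is balanced by symmetry and (2.2). It suffices to show that $v\in\Lambda(\Phi)$ exactly when $b(\cdot,\cdot)v$ is constant. A constant $b(\cdot,\cdot)v$ clearly gives $v\in\Lambda(\Phi)$.

Conversely, let $v\in\Lambda(\Phi)$ and let $a$ be interior to $X$. Choose $z$ and a constant $\gamma$ with $b(x,y)z=(x-a)\cdot(y-a)+\gamma$. Then $\Phi(z)=\gamma$. For $\lambda>0$, the number $\Phi(v)=\Phi(\lambda z+v)-\lambda\gamma$ is the minimax value of

$$\lambda(x-a)\cdot(y-a)+b(x,y)v .$$

Let $e$ be the gradient of $b(a,\cdot)v$. For large $\lambda$, the point $x=a-e/\lambda$ lies in $X$ and makes this payoff equal to $b(a,a)v+O(1/\lambda)$, uniformly in $y$. The other player can do the same. Hence $b(a,a)v=\Phi(v)$ for every interior $a$, and $b(\cdot,\cdot)v$ is constant. ∎

**Theorem 4.4.** For a game with $\dim X=s\ge1$, the following are equivalent.

(i) The game is balanced and its value has defect $d_s$.

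(ii) We have $B(x,y)=b(x,\pi y)$, where $\pi$ is an affine map of $Y$ onto $X$, the map $b$ is symmetric and biaffine, and the components of $b$ together with the constants span all real symmetric biaffine functions on $X\times X$.

*Proof.* Lemma 4.3 shows that (ii) implies (i). Assume (i), use the map (3.5), and put $r=s+1$. By Lemma 3.2 and Corollary 3.5, $\dim t(U_0,W)\ge r(r+1)/2$. Theorem 3.4 then gives $U_0=U$, $\dim t(U,W)=r(r+1)/2$, and (3.2).

Let $Y_0$ consist of the relative interior points $y$ of $Y$ such that (3.2) holds for $y_1=y$ and generic $(y_2,y_3)$. It is relatively open and dense in $Y$.

*Step 1. For each $y\in Y_0$ there is $\xi(y)\in X$ with $t(\xi(y),W)\subset T_yU$.*

Let $\bar T_w:U\to E^{k+1}/T_yU$ be the map induced by $T_w$. For every $w\in W$, its kernel meets $X$. Indeed, $y'=y+\lambda(w-\alpha_Y(w)y)$ lies in $Y$ for small $\lambda>0$, we have $\bar T_{y'}=\lambda\bar T_w$, and $Q_{y'}$ meets $Q_y$.

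Take generic $(w,w')$. By (3.2), the kernels of $\bar T_w$ and $\bar T_{w'}$ are lines, spanned by vectors $u$ and $u'$. Also by (3.2), the space

$$\mathcal N=\{(x,x'):\ \bar T_wx+\bar T_{w'}x'=0\}$$

has dimension $2r-(2r-3)=3$.

Suppose that $u$ and $u'$ are independent. For each real $\lambda$ choose $x_\lambda\in X\cap\ker\bar T_{w+\lambda w'}$. Then $(u,0)$, $(0,u')$ and $(x_1,x_1)$ form a basis of $\mathcal N$. Write

$$(x_2,2x_2)=c_1(u,0)+c_2(0,u')+c_3(x_1,x_1).$$

This gives $c_3x_1=c_2u'-2c_1u$. Here $c_3\ne0$, since otherwise $x_2=0$. Thus $x_1=v+v'$, with $v$ a multiple of $u$ and $v'$ a multiple of $u'$, and

$$\bar T_wv'+\bar T_{w'}v=0.$$

The two kernels are distinct lines, so this equation shows that if one of $v,v'$ vanishes then both do. Since $x_1\ne0$, the vectors $v,v'$ are independent. The equation also gives $\bar T_{w+\lambda w'}(v+\lambda v')=0$ for all $\lambda$.

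For all but finitely many $\lambda$, the kernel of $\bar T_{w+\lambda w'}$ is a line, so $v+\lambda v'$ is a multiple of a point of $X$. The real multiples of points of $X$ form a closed set, which must therefore contain the plane spanned by $v$ and $v'$. That plane contains a nonzero vector annihilated by $\alpha_X$, which is impossible because $\alpha_X=1$ on $X$.

Hence $\ker\bar T_w=\ker\bar T_{w'}$ for generic $(w,w')$. Fix a generic $w$, and let $\xi(y)$ be the point of $X$ in $\ker\bar T_w$. Then $\bar T_{w'}\xi(y)=0$ for generic $w'$, and so for all $w'$.

*Step 2. Up to a scalar factor, $\xi$ is linear.*

Fix $y_0\in Y_0$. Since $T_{y_0}$ is injective, Step 1 lets us define a linear map $\pi:W\to U$ by

$$T_{y_0}\pi w=t(\xi(y_0),w).$$

Note that $\pi y_0=\xi(y_0)$. Let $Y_1$ be the relatively open dense set of those $y\in Y_0$ with $\dim(T_yU+T_{y_0}U)=2r-1$. For $y\in Y_1$, the line $N(y_0,y)$ contains both $\xi(y)$ and $\pi y$. Also $\pi y\ne0$, because $T_y$ is injective. Thus $\pi y$ is a nonzero multiple of $\xi(y)$.

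Now let $y,y'\in Y_1$ satisfy $\dim(T_yU+T_{y'}U)=2r-1$. The line $N(y',y)$ is spanned by $\pi y$. These lines span $U_0=U$, so $\pi$ is surjective. Moreover, $t(\pi y,y')$ and $t(\pi y',y)$ both lie on the line $T_yU\cap T_{y'}U$. Their linear dependence is a polynomial condition, homogeneous in each of $y$ and $y'$, so it holds for all $y,y'\in W$.

*Step 3. Symmetry.*

If two linear maps have dependent values at every point, and the first has rank at least two, then the second is a multiple of the first. To see this, compare the factors at two points with independent images and at their sum.

Apply this, for fixed $y'\in Y_1$, to the map $y\mapsto t(\pi y,y')$, which has rank $r$, and the map $y\mapsto t(\pi y',y)$. They have the same nonzero value at $y=y'$, so they are equal. Since $Y_1$ spans $W$,

$$t(\pi y,y')=t(\pi y',y)\qquad\text{for all }y,y'\in W. \tag{4.1}$$

The last coordinate of (4.1) at $y'=y_0$ gives $\alpha_X(\pi y)=\alpha_Y(y)$. Hence $\pi=\xi$ on $Y_1$, and $\pi Y\subset X$.

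By (4.1) and the surjectivity of $\pi$, we have $T_{y'}=0$ whenever $\pi y'=0$. Thus $t(x,y)=\sigma(x,\pi y)$ for a bilinear map $\sigma$ on $U\times U$, which is symmetric by (4.1). Its values span a space of dimension $r(r+1)/2$, so its coordinates span all symmetric bilinear forms on $U$. Let $b$ consist of its first $k$ coordinates.

It remains to show that $X\subset\pi Y$. Take distinct $x,x'\in X$. Lemma 3.2(i), applied to the sets $B(x,Y)$, gives $y,y'\in Y$ with $\sigma(x,\pi y)=\sigma(x',\pi y')$. Regard vectors of $U$ as linear polynomials on its dual space. The products $x\,(\pi y)$ and $x'\,(\pi y')$ are then equal. Since $x$ and $x'$ are not proportional, unique factorization makes $x$ proportional to $\pi y'$. Both have $\alpha_X=1$, so $x=\pi y'$. ∎

Thus, if the bound of Theorem 4.1 is attained with $1\le\dim S(0)\le\dim K$, the solution set is an affine image of the multiplier set. In particular it is a polytope, however nonlinear the program may be.

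The next theorem shows that the bound does not depend on (1.2) holding exactly. It applies to regular convex programs through Lemma 3.1. The proof gives no explicit value for $\eta$.

**Theorem 4.5.** For every $s$ and $\delta>0$ there is $\eta>0$, depending only on $s$ and $\delta$, with the following property. Suppose a game has $\min(\dim X,\dim Y)\le s$, $|B|\le1$ on $X\times Y$, and $|\Phi(z)+\Phi(-z)|\le\eta|z|$ for all $z$. Then $|\Phi(z)-\Psi(z)|\le\delta|z|$ for all $z$, for some positively homogeneous $\Psi$ of defect at most $d_s$.

*Proof.* Suppose that games $(X_j,Y_j,B_j)$, with $B_j$ taking values in $E^{k_j}$, violate the conclusion for numbers $\eta_j\to0$ with $\eta_j\le\delta/2$. By (2.2), we may interchange the two sets. After passing to a subsequence, we may thus assume that all $X_j$ have the same dimension $s'\le s$.

Choose affine coordinates in which a simplex of largest volume in $X_j$ is the standard simplex of $E^{s'}$. The $X_j$ are then uniformly bounded, and the affine maps $B_j(\cdot,y)$ are uniformly Lipschitz. We may assume that $X_j\to X$ in the Hausdorff metric. By (2.2) and the separation argument of Lemma 3.2(i), any two of the sets $B_j(X_j,y)$ contain points at distance at most $\eta_j$.

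Fix a free ultrafilter on the indices. Let $\mathcal H$ be the normed space of bounded sequences $q_j\in E^{k_j}$, modulo those whose norms tend to zero along the ultrafilter. Each sequence $\mathbf y=(y_j)$ with $y_j\in Y_j$ defines an affine map $x\mapsto(B_j(x,y_j))_j$ into $\mathcal H$. These maps form a convex set, and the compact images $Q_{\mathbf y}$ of $X$ under them meet pairwise.

Apply Corollary 3.5 to the convex hull of finitely many of these maps. It yields points $q(\mathbf y,\mathbf y')\in Q_{\mathbf y}\cap Q_{\mathbf y'}$, for the finitely many pairs involved, of which any $d_s+2$ are affinely dependent. Affine dependence is a closed condition. By Tychonoff's theorem, such points can be chosen for all pairs at once. They lie in the affine hull of $d_s+1$ elements of $\mathcal H$. Represent these elements by sequences, and let $F_j$ be the affine hull of their $j$th terms.

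For some $j$, every two sets $B_j(X_j,y)$ and $B_j(X_j,y')$ are both within distance $\delta/2$ of a common point of $F_j$. Otherwise we could choose a violating pair for each $j$, contradicting the existence of $q(\mathbf y,\mathbf y')$ for the resulting sequences. For this $j$ put

$$\Psi(z)=\inf_{y\in Y_j}\max\{qz:\ q\in F_j,\ \operatorname{dist}(q,B_j(X_j,y))\le\delta/2\}.$$

Then $\operatorname{def}\Psi\le d_s$ and $\Psi(z)+\Psi(-z)\ge0$, as in Lemma 3.2(ii). Writing $\Phi_j$ for the value of the $j$th game, we obtain from (2.2)

$$\Phi_j(z)-\tfrac\delta2|z|\le-\Psi(-z)\le\Psi(z)\le-\Phi_j(-z)+\tfrac\delta2|z|\le\Phi_j(z)+\delta|z| .$$

This contradicts the choice of that game. ∎

For small multiplier sets, convexity is not needed to bound the defect of the function (1.1).

**Theorem 4.6.** Let the program be regular and balanced, with $\dim K(x,0)\le1$ for all $x\in S(0)$. Then $\operatorname{def}\Phi\le2$. The dimension hypothesis holds whenever $m\le2$.

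*Proof.* The sets $\{\nabla_\varepsilon L(x,y,0):y\in K(x,0)\}$ are points or segments, and they meet pairwise by Lemma 3.2(i). If one is a point, all contain that point.

Otherwise the lines carrying them meet pairwise, so these lines are coplanar or concurrent. If they are not coplanar, each segment meets a segment on a different line, and therefore contains the common point of the lines.

In every case Lemma 3.2(ii) applies with $\dim F\le2$. The last statement is Lemma 3.1(i). ∎

## 5. Examples

A small balanced program without a gradient is the linear program

$$\min\ \tau\quad\text{s.t.}\quad\tau\ge\varepsilon_1x\pm(\varepsilon_1+\varepsilon_2x),\qquad-1\le x\le1,\qquad\tau\le1 .$$

Near $\varepsilon=0$ its optimal value is

$$f^*(\varepsilon)=\begin{cases}-\varepsilon_1^2/\varepsilon_2,&|\varepsilon_1|<|\varepsilon_2|,\\ -\varepsilon_2,&|\varepsilon_1|\ge|\varepsilon_2|.\end{cases}$$

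This function is odd and positively homogeneous. Both partial derivatives vanish at $0$, but the derivative in the direction $(1,1)$ is $-1$. Here $S(0)$ and $K$ are segments, and the defect is $2=d_1$.

The general examples share one construction. Let $X$ be a polytope, and write $X\times[-1,1]$ as the set where finitely many affine functions $\lambda_l(x,\tau)$ are nonpositive. Let $\kappa$ be the $C^\infty$ function that vanishes on $(-\infty,0]$ and has $\kappa''(u)=e^{-1/u}$ for $u>0$. Then $\psi=\sum_l\kappa(\lambda_l)$ is $C^\infty$, convex and nonnegative. It vanishes exactly on $X\times[-1,1]$ and grows quadratically.

Given $C^\infty$ row vectors $\ell_i(x)$ of at most linear growth, consider

$$\min\ \tau\quad\text{s.t.}\quad\tau-\psi(x,\tau)-\ell_i(x)\,\varepsilon\ge0\qquad(i=1,\dots,m). \tag{5.1}$$

The growth of $\psi$ makes the feasible regions uniformly compact near $\varepsilon=0$. We have $S(0)=X\times\{0\}$, and there every constraint is binding with gradient $(0,1)$. Hence the program is regular, its multiplier set is the unit simplex of $E^m$, and

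$$\Phi(z)=\min_{x\in X}\max_i\ \ell_i(x)z. \tag{5.2}$$

The unperturbed program is always convex. If the $\ell_i$ are affine, (5.1) is convex in the sense of Definition 2.1.

**Theorem 5.1.** (i) For every $s\ge1$ and every $d\in\{0,2,3,\dots,d_s\}$, there is a regular balanced linear program, with coefficients affine in $\varepsilon$, such that $\dim S(0)=\dim K=s$ and $\operatorname{def}\Phi=d$.

(ii) For all $m,n,p$ with $r=\min(m,n-p)\ge2$, the bound of Corollary 4.2 is attained by a regular, convex, balanced program with $C^\infty$ data.

*Proof.* Let $X=\{x\in E^s:x\ge0,\ \sum x_i\le1\}$, with vertices $a_0,\dots,a_s$. We first find a symmetric game $b$ on $X\times X$ whose value has defect $d$.

- If $s+1\le d\le d_s$, use Lemma 4.3 with any admissible space $V$ of dimension $d+1$.
- If $2\le d\le s$, take the game of defect $d$ just obtained in dimension $d-1$, and let it depend only on the first $d-1$ coordinates.
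- If $d=0$, take $b=0$.

(i) Consider

$$\min\ \tau\quad\text{s.t.}\quad\tau\ge b(x,a_i)\,\varepsilon\ \ (i=0,\dots,s),\qquad x\in X,\qquad\tau\le1 .$$

Its feasible regions are uniformly compact and it is strictly feasible at $\varepsilon=0$, so it is regular. We have $S(0)=X\times\{0\}$. Computing $K$ at an interior point of $X$ shows that it is the unit simplex in the multipliers of the first $s+1$ constraints. Finally, $\nabla_\varepsilon L=b(x,\sum\mu_ia_i)$, so $\Phi$ is the value of the game $b$.

(ii) Take $s=r-1$ and $d=d_s$, and put $\ell_i=b(\cdot,a_i)$ in (5.1). This program has $r$ variables, $r$ constraints and defect $r(r+1)/2-1$. Add $n-p-r$ variables whose squares are added to $\psi$, then $p$ variables fixed at zero by equality constraints, and finally $m-r$ constraints $1\ge0$. These additions preserve regularity and convexity and do not change $\Phi$. ∎

With three variables and three inequality constraints, Corollary 4.2 bounds the defect by 5. The last example shows that this depends on the convexity of the perturbed programs, and that Theorem 4.6 does not extend to larger multiplier sets.

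**Theorem 5.2.** For every $k\ge3$ there is a regular balanced program with $C^\infty$ data, $n=m=3$ and $p=0$, that has the following properties. The program $P(0)$ is convex, its solution set and multiplier set are two-dimensional, $D_zf^*(0)=\Phi(z)$ for all $z$, and $\operatorname{def}\Phi=k$.

*Proof.* Write $z=(u,w)\in E^2\times E^{k-2}$ and $e(\theta)=(\cos\theta,\sin\theta)$. Choose disjoint closed intervals $I_1,\dots,I_{k-2}\subset(0,\pi)$ of positive length. Choose $C^\infty$ functions $\chi:E^1\to E^1$ and $a:E^1\to E^{k-2}$ of period $\pi$ as follows. On $[0,\pi]$, the function $\chi$ is positive in the interiors of the $I_i$ and zero elsewhere. On $I_i$, the function $a$ equals the $i$th unit vector.

Put

$$G(\rho,\zeta)=\frac{\rho^2\zeta}{\rho^2+\zeta^2},\qquad G(0,0)=0,\qquad\Psi(\rho e(\theta),w)=\chi(\theta)\,G(\rho,\ a(\theta)\cdot w).$$

The function $\Psi$ is well defined, continuous, odd and positively homogeneous. It is Lipschitz, because $G$ is Lipschitz, $\chi\,da/d\theta=0$, and $|G|\le|\rho|/2$ controls the angular derivative.

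For $x=(\theta,\phi)$ define linear forms in $z$ by

$$A_0z=\chi(\theta)\cos^2\!\phi\ \,a(\theta)\cdot w,\qquad A_1z=e(\theta+\tfrac\pi2)\cdot u,\qquad A_2z=\cos\phi\ \,a(\theta)\cdot w-\sin\phi\ \,e(\theta)\cdot u .$$

There is a constant $C$ such that, for all $x$ and $z$,

$$|\Psi(z)-A_0z|\le C\,(|A_1z|+|A_2z|). \tag{5.3}$$

To see this, put $\rho=e(\theta)\cdot u$ and $\zeta=a(\theta)\cdot w$. Since $|u-\rho e(\theta)|=|A_1z|$, we have $\Psi(z)=\chi(\theta)G(\rho,\zeta)+O(|A_1z|)$. The function $G(\rho,\zeta)-\zeta\cos^2\phi$ is Lipschitz in $(\rho,\zeta)$, uniformly in $\phi$, and vanishes on the line spanned by $e(\phi)$. The distance from $(\rho,\zeta)$ to that line is $|A_2z|$. This proves (5.3).

In (5.1) take $X=[0,\pi]^2$ and

$$\ell_1=A_0+3CA_1,\qquad\ell_2=A_0+3CA_2,\qquad\ell_3=A_0-3C(A_1+A_2).$$

All real numbers $c_1,c_2$ satisfy $3\max(c_1,c_2,-c_1-c_2)\ge|c_1|+|c_2|$. Hence (5.3) gives $\max_i\ell_i(x)z\ge\Psi(z)$ for every $x\in E^2$. Equality holds when $A_1z=A_2z=0$, and for each $z$ this happens at some $x\in X$. Thus $\Phi=\Psi$ by (5.2), and $f^*(\varepsilon)=\Psi(\varepsilon)$ whenever $|\Psi(\varepsilon)|\le1$.

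It remains to compute the defect. Let $v=(v',v'')\in\Lambda(\Psi)$, with $v'\in E^2$. Since $\Psi$ vanishes on an open set, $\Psi(v)=0$, so $\Psi$ is constant along $v$. At $(e(\theta),0)$, with $\theta$ interior to $I_i$, the derivative along $v$ is $\chi(\theta)v''_i$. Hence $v''=0$.

If $v'\neq0$, choose $\theta$ with $\chi(\theta)=0$ and $e(\theta)$ not parallel to $v'$. Every $z$ can be moved along $v$ to a point $(\rho e(\theta),w)$, where $\Psi=0$. This would make $\Psi$ vanish identically. So $v=0$, and the defect is $k$. ∎

## 6. Related Results

Fiacco [6] remarks that (1.2), together with a unique solution, makes the multiplier unique. For general perturbations it is the vector $\nabla_\varepsilon L$ that is unique, as one sees by listing a binding constraint twice. For convex programs this is contained in the case $s=0$ of Theorem 4.1. The theorem extends the remark to solution sets of every dimension.

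Without (1.2), Lemma 3.1 gives only the bound $(\dim S(0)+1)(\dim K+1)-1$ on the defect, and the smaller dimension alone gives none. For instance, minimizing $\tau\in[0,1]$ subject to $\tau\ge\varepsilon_i$ $(i=1,\dots,k)$ has a unique solution and defect $k$.

The quadratic growth in Theorem 5.1 comes from letting the parameter interact with $x$ in the constraints, as in [6]. Suppose a regular convex program is perturbed only in its objective, as in [5], and in its right-hand sides, as in [10]. Then $\nabla_\varepsilon L=a(x)+c(y)$, and (1.2) says that $a(S(0))$ and $c(K)$ have equal widths in every direction. The directions of zero width form a subspace of $\Lambda(\Phi)$ of codimension at most $s$. For these perturbations the defect is therefore at most $s$.

The algebra of Section 3 has several antecedents. Lemma 3.3 is an instance of a familiar fact about an element of largest rank in a linear space of matrices, used by Flanders [7]. Atkinson [1] proved a quadratic bound on the size of primitive spaces of matrices of bounded rank.

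The closest analogue of Theorems 3.4 and 4.4 is due to Zak [15]. A smooth complex projective variety of dimension $s$ whose general tangent spaces meet pairwise spans a projective space of dimension at most $s(s+3)/2$, and the quadratic Veronese variety is the extreme case. The idea of adding general subspaces one at a time and showing that the increments in dimension decrease comes from that theory. Our sets $Q_y$ are not assumed to lie in tangent spaces of a smooth variety, and we do not use Zak's theorem. Their affine dependence on $y$ gives the bound, and the compactness of $X$ is what forces symmetry in Step 1 of the proof of Theorem 4.4.

## References

1. Atkinson, M. D., "Primitive Spaces of Matrices of Bounded Rank II," *Journal of the Australian Mathematical Society, Series A*, 34, 1983, pp. 306-315.

2. Bai, K., and J. J. Ye, "Directional Derivative of the Value Function for Parametric Set-Constrained Optimization Problems," arXiv:2311.03604, 2023.

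3. Bolte, J., E. Pauwels, and C. Traoré, "The Adjoint State Method for Parametric Definable Optimization without Smoothness or Uniqueness," arXiv:2603.26503, 2026.

4. Bonnans, J. F., and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

5. Danskin, J. M., *The Theory of Max-Min*, Springer, New York, 1967.

6. Fiacco, A. V., "Optimal Value Differential Stability Bounds under the Mangasarian-Fromovitz Constraint Qualification," Serial T-435, Institute for Management Science and Engineering, The George Washington University, October 1980.

7. Flanders, H., "On Spaces of Linear Transformations with Bounded Rank," *Journal of the London Mathematical Society*, 37, 1962, pp. 10-16.

8. Gauvin, J., "A Necessary and Sufficient Regularity Condition to Have Bounded Multipliers in Nonconvex Programming," *Mathematical Programming*, 12, 1977, pp. 136-138.

9. Gauvin, J., and F. Dubeau, "Differential Properties of the Marginal Function in Mathematical Programming," *Mathematical Programming Study*, 19, 1982, pp. 101-119.

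10. Gauvin, J., and J. W. Tolle, "Differential Stability in Nonlinear Programming," *SIAM Journal on Control and Optimization*, 15, 1977, pp. 294-311.

11. Gol'stein, E. G., *Theory of Convex Programming*, Translations of Mathematical Monographs 36, American Mathematical Society, Providence, 1972.

12. Milgrom, P., and I. Segal, "Envelope Theorems for Arbitrary Choice Sets," *Econometrica*, 70, 2002, pp. 583-601.

13. Mills, H. D., "Marginal Values of Matrix Games and Linear Programs," in *Linear Inequalities and Related Systems*, Annals of Mathematics Studies 38, Princeton University Press, 1956, pp. 183-193.

14. Pacaud, F., "Sensitivity Analysis for Parametric Nonlinear Programming: A Tutorial," arXiv:2504.15851, 2025.

15. Zak, F. L., *Tangents and Secants of Algebraic Varieties*, Translations of Mathematical Monographs 127, American Mathematical Society, Providence, 1993.
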